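\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[textwidth=16cm, textheight=24cm, marginratio=1:1]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\K}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\aSR}{\widetilde{SR}}
\newcommand{\aQ}{\widetilde{Q}}
\newcommand{\aR}{\widetilde{R}}

\title{Irreversibility of Structure Tensors\\ and the Dimension of the Radical}
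\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bl\"aser and Lysikov showed that non-semisimple algebras of bounded dimension cannot be used to prove $\omega=2$, and Wojtala showed the same for modules over polynomial rings. In characteristic zero we determine the order of magnitude of this barrier and extend it to modules over noncommutative algebras. Let $A$ be an associative algebra of dimension $n$ with radical of dimension $r$. We prove that the asymptotic slice rank of $A$ is at most $n-r/72$, and that of every $n$-dimensional $A$-module is at most $n-r/20000$. The second bound also holds for Wojtala's modules, with $r=n-|\supp M|$. In each case the least possible irreversibility is $1+\Theta(r/(n\log n))$. For symmetric algebras we prove a bound with a sharp constant in every characteristic. It implies that multiplicative matchings in $G^q$ have size at most $(0.973\,|G|)^q$ for every non-trivial finite group~$G$.
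\end{abstract}

\section{Introduction}

The exponent $\omega$ measures the asymptotic cost of multiplying matrices, and it is not known whether $\omega=2$. Strassen proved $\omega<2.81$ \cite{St69}. Coppersmith and Winograd reached $\omega<2.376$ \cite{CW} by taking powers of one fixed tensor of minimal border rank. A recent preprint gives $\omega\le 9/4$ over $\CC$ \cite{OA}; see \cite{ABZ} for an exposition in terms of polynomial multiplication.

There are limits to what a fixed starting tensor can achieve \cite{Al,CVZ}. Christandl, Vrana and Zuiddam attach to a tensor $t$ its irreversibility $i(t)$, and show that arbitrary restrictions of powers of $t$ cannot give a bound on $\omega$ below $2i(t)$. Bl\"aser and Lysikov \cite{BL} proved that $i(t)$ stays away from $1$ on non-semisimple algebras of bounded dimension. Wojtala \cite{W} proved this for non-semisimple modules of bounded degree $n$ over $\K[x_1,\dots,x_{n-1}]$. His class contains the non-diagonal $1_{V_1}$-generic tensors of minimal border rank. As he points out, it requires commutativity, which \cite{BL} does not.

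Both papers show that the asymptotic slice rank $\aSR$ is smaller than $n$ by filtering with powers of the radical. The saving depends on the layers of this filtration and can be tiny even when the radical is almost everything. For $\K[x]/(x^n)$, the estimate of \cite[Theorem 22]{BL} and \cite[Theorem 15]{W} with this filtration saves less than $1/24$. Other algebras defeat every estimate of this kind (Example~\ref{ex-radical}). So these results say little about the strength of the barrier when $n$ grows.

We show that the saving is always proportional to the dimension of the radical, and that modules over noncommutative algebras obey the same law. Throughout, $\K$ is algebraically closed, and algebras are associative, unital and finite-dimensional. For an $A$-module $M$ and a subspace $V\subseteq A$, let $\sigma_{V,M}$ be the tensor of the action $V\otimes M\to M$. Our main result is the following.

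\begin{theorem}\label{thm-modules}
Let $\K$ have characteristic zero. Let $M$ be an $A$-module of dimension $n$ and let $V\subseteq A$ have dimension at most $n$. Assume that
\begin{enumerate}
\item[(a)] $\dim A\le n$, or
\item[(b)] $A$ is commutative and $M$ is faithful.
\end{enumerate}
Put $r=n-\dim(A/\rad A)$. Then $\aSR(\sigma_{V,M})\le n-r/20000$.
\end{theorem}

Case (b) contains the structure tensors of \cite{W}, and case (a) contains those of \cite{BL}. Some assumption on $A$ is necessary (Example~\ref{ex-paths}). For algebras, and for modules when the radical is large, the constant is much better.

\begin{theorem}\label{thm-algebras}
Let $\K$ have characteristic zero, $\dim A=n$ and $\dim\rad A=r$. Then
\[\aSR(\sigma_{A,A})\le n-\frac{r}{72},\qquad\text{and}\qquad \aSR(\sigma_{A,M})\le n-\frac{r^2}{72n}\]
for every $A$-module $M$ of dimension $n$.
\end{theorem}

The algebra $\K[x]/(x^2)$ has asymptotic subrank $3\cdot 2^{-2/3}>2-\frac19$ \cite{St91}, so the constant $\frac1{72}$ is within a factor of $8$ of the best possible. We obtain the order of the barrier for all $n$ and $r$.

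\begin{corollary}\label{cor-barrier}
Let $n\ge3$ and $1\le r\le n-1$. Under the assumptions of Theorem~\ref{thm-modules}, if $1\in V$, then
\[i(\sigma_{V,M})\ge 1+\frac{r}{20000\,n\ln n}.\]
For all such $n$ and $r$ there is a commutative algebra $A$ with $\dim A=n$, $\dim\rad A=r$ and
\[i(\sigma_{A,A})\le 1+\frac{4r}{n\ln n}.\]
\end{corollary}

For instance, to prove $\omega\le2+\varepsilon$ by arbitrary restrictions from powers of a local complex algebra, one needs dimension exponential in $1/\varepsilon$. The second inequality shows that irreversibility cannot exclude $\omega=2$ when $n$ is unbounded.

In positive characteristic we treat symmetric algebras, a class that includes group algebras. Here we find the sharp constant.

\begin{theorem}\label{thm-symmetric}
Let $\K$ have any characteristic. Let $A$ be a symmetric algebra of dimension $n$ whose largest semisimple direct factor has dimension $s$. Then
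\[\aSR(\sigma_{A,A})\le s+3\cdot2^{-5/3}(n-s).\]
Equality holds for all products of copies of $\K$ and $\K[x]/(x^2)$.
\end{theorem}

\begin{corollary}\label{cor-groups}
Let $G$ be a non-trivial finite group and let $\delta=\frac12+3\cdot2^{-8/3}<0.973$. Every multiplicative matching in $G^q$ has size at most $(\delta|G|)^q$.
\end{corollary}

Sawin \cite{Sa} proved this with a constant depending on $G$. For general non-abelian simple groups his constant is $1-\Theta(1/|G|)$. For $PSL_2(\mathbb F_p)$ he found constants bounded away from $1$, and he proposed extending this to other simple groups. Corollary~\ref{cor-groups} does so for all groups, without the classification. The case $G=\mathbb Z/2$ shows that $\delta$ cannot be taken below $0.944$ \cite{KSS}.

The proofs of Theorems~\ref{thm-modules} and~\ref{thm-algebras} do not name a filtration in advance. We put arbitrary Hermitian inner products on the radical and on the module. A nilpotent algebra of matrices is orthogonal to its adjoint, and together with associativity this gives a sum-of-squares lower bound on the norm of the moment map. The bound holds for all inner products, so steepest descent produces a filtration whose weights have a large sum and a small sum of squares. We then convert these two numbers into a slice rank bound.

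The link between moment maps and filtrations is classical \cite{Ke,Ne}. Following Lauret's work on Lie algebras \cite{La}, Zhang and Yan \cite{ZY} studied the moment map of associative algebras and showed that its norm attains its minimum only on semisimple ones. The new point is Proposition~\ref{prop-moment}: on nilpotent algebras the squared norm is at least twice that minimum, in every dimension, and a similar bound holds for modules. The argument uses positivity, and we do not know the answer to the following question.

\begin{question}
Do Theorems~\ref{thm-modules} and~\ref{thm-algebras} hold in positive characteristic, perhaps with other absolute constants?
\end{question}

\section{Definitions}

Modules are unital, finite-dimensional left modules, and $\rad A$ is the Jacobson radical, the largest nilpotent ideal of $A$. By the Wedderburn--Malcev theorem $A=S\oplus\rad A$, where $S$ is a unital subalgebra isomorphic to a product of matrix algebras. The algebra $A$ is \emph{symmetric} if it has a linear form $\varphi$ such that the pairing $\varphi(xy)$ is symmetric and non-degenerate.

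Any linear map $V\to\End(M)$ defines a tensor in $V^*\otimes M^*\otimes M$, which we also denote by $\sigma_{V,M}$. Its entry at a triple of basis vectors $(v,y,y')$ is the coefficient of $y'$ in $vy$.

We write $SR(t)$ for the slice rank and put $\aSR(t)=\limsup_q SR(t^{\otimes q})^{1/q}$. The subrank of $t$ is the largest size of a unit tensor to which $t$ restricts. The asymptotic subrank $\aQ(t)$ and the asymptotic rank $\aR(t)$ are the limits of the $q$-th roots of the subrank and the rank of $t^{\otimes q}$. Unit tensors have full slice rank \cite{Tao}, so $\aQ(t)\le\aSR(t)$. The \emph{irreversibility} is $i(t)=\ln\aR(t)/\ln\aQ(t)$ \cite{CVZ}, understood as $\infty$ if $\aQ(t)=1<\aR(t)$.

A \emph{weighting} $w$ of $t\in V_1\otimes V_2\otimes V_3$ consists of a basis of each $V_k$ and a real number $w_k(i)$ for each basis vector, such that
\[w_1(i)+w_2(j)+w_3(l)\le0\quad\text{whenever }t_{ijl}\ne0.\]
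This is a $0$-subtight numbering in the sense of \cite{BL}, with real values and one-dimensional blocks. We put $E(w)=\sum_{k,i}w_k(i)$ and $\|w\|^2=\sum_{k,i}w_k(i)^2$.

A \emph{multiplicative matching} of size $k$ in a group is a family of $k$ triples $(x_i,y_i,z_i)$ such that $x_iy_jz_l=1$ exactly when $i=j=l$.

For operators on a Hermitian space we use $\langle X,Y\rangle=\tr(XY^*)$ and $\|X\|^2=\langle X,X\rangle$. Inner products are linear in the first argument.

\begin{example}
Let $M$ be a module of degree $n$ over $\K[x_1,\dots,x_{n-1}]$. Let $A$ be the quotient of this ring by $\Ann M$, and let $V\subseteq A$ be spanned by $1,x_1,\dots,x_{n-1}$. Up to zero slices, $\sigma_{V,M}$ is the structure tensor defined in \cite{W}. The dimension of $A$ may be far larger than $n$, but assumption (b) holds. Here $r=n-|\supp M|$, which is positive if $M$ is not semisimple \cite[Lemma 13]{W}.
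\end{example}

\begin{example}\label{ex-paths}
Let $n=k\ell$ with $\ell\ge2$, and let $M=(\K^\ell)^{\oplus k}$. Let $V$ be spanned by the identity and the matrix units $E_{i,i+1}$ of each of the $k$ diagonal blocks. Then $\dim V\le n$, and $V$ generates a local algebra $A$ of dimension $1+k\binom{\ell}{2}\le\ell n/2$. So $r=n-1$. The matrix units give a unit tensor of size $n-k$, hence $\aSR(\sigma_{V,M})\ge n-n/\ell$. Thus Theorem~\ref{thm-modules} fails for every absolute constant if both (a) and (b) are dropped. If (a) is weakened to $\dim A\le Cn$, the constant can be at most $O(1/C)$.
\end{example}

\section{Irreversibility in Characteristic Zero}

We first derive the barrier from the main theorem.

\begin{proof}[Proof of Corollary~\ref{cor-barrier}]
Put $c=1/20000$. Since $1\in V$, a flattening has rank $n$, so $\aR(\sigma_{V,M})\ge n$. By Theorem~\ref{thm-modules} we have $\ln\aQ(\sigma_{V,M})\le\ln n-cr/n$. The first inequality follows from $1/(1-x)\ge1+x$ for $0\le x<1$.

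For the second, take $A=\K[x]/(x^{r+1})\times\K^{n-r-1}$. It is a degeneration of $\K^n$, so its asymptotic rank is $n$. Polynomials of degree at most $\lfloor r/2\rfloor$ multiply in the first factor without truncation. Interpolation and evaluation at $\lfloor r/2\rfloor+1$ points give a unit tensor of that size. So $\aQ(\sigma_{A,A})\ge n-g$ with $g=\lceil r/2\rceil\le\min(r,\lfloor n/2\rfloor)$. Finally $\ln n-\ln(n-g)\le2g/n$ and $n-g\ge\sqrt n$.
\end{proof}

The next lemma is the usual counting argument of the slice rank method; compare \cite{ST} and \cite[Lemma 2.7]{Sa}. It holds over any field, as does the lemma after it.

\begin{lemma}\label{lem-count}
Let $u_k(i)$ be positive numbers attached to the vectors of a basis of $V_k$, with $u_1(i)u_2(j)u_3(l)\ge1$ whenever $t_{ijl}\ne0$. Put $Z_k=\sum_iu_k(i)$. Then
\[\aSR(t)\le(Z_1Z_2Z_3)^{1/3}\le\tfrac13(Z_1+Z_2+Z_3).\]
\end{lemma}
\begin{proof}
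Rescale the $u_k$ by three constants with product $1$, so that all $Z_k$ equal their geometric mean $Z$. Give a basis vector of $V_k^{\otimes q}$ the product of the numbers of its factors. These products sum to $Z^q$, so at most $Z^q$ of them are at least $1$. Each non-zero entry of $t^{\otimes q}$ involves such a vector in one of its three positions. Hence $SR(t^{\otimes q})\le3Z^q$.
\end{proof}

We will have no useful bound on individual weights, so we need an estimate in terms of the first two moments alone.

\begin{lemma}\label{lem-moments}
Let $\dim V_k\le n$ for $k=1,2,3$, and let $w$ be a weighting of $t$ with $E(w)>0$. Then
\[\aSR(t)\le n-\frac{E(w)^2}{12\|w\|^2}.\]
\end{lemma}
\begin{proof}
Let $f(x)=1-x+x^2$, so that $f\ge3/4$. We claim that $x+y+z\le0$ implies $f(x)f(y)f(z)\ge1$. If one of the arguments is below $-1$, the product is at least $3\cdot(3/4)^2>1$. Otherwise we use $f(x)\ge e^{-x}$, which holds for $x\ge-1$.

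So Lemma~\ref{lem-count} applies to $u_k(i)=f(\varepsilon w_k(i))$ for every $\varepsilon>0$. It gives $\aSR(t)\le n-\frac13(\varepsilon E(w)-\varepsilon^2\|w\|^2)$. Take $\varepsilon=E(w)/(2\|w\|^2)$.
\end{proof}

Powers of the radical are not enough for our purpose. The obstruction is a sequence of layers decaying like $1/i$, which was noticed for $p$-groups in \cite{BCCGU}.

\begin{example}\label{ex-radical}
Put $h_i=2^{L-s}$ for $2^s\le i<2^{s+1}$ and $0\le s\le L$. For $1\le a\le2^L$ let $\ell_a$ be the number of $i$ with $h_i\ge a$. Let $A$ be the quotient of $\K[x_1,\dots,x_{2^L}]$ by all $x_ax_b$ with $a\neq b$ and all $x_a^{\ell_a+1}$. It is local of dimension $n=1+(L+1)2^L$, and its radical $J$ has $\dim J^i/J^{i+1}=h_i$.

Suppose that we use only the inclusions $J^iJ^j\subseteq J^{i+j}$. That is, we attach numbers to layers and require $u_1(i)u_2(j)u_3(l)\ge1$ for $l\ge i+j$. For $1\le i<2^L$ we have $h_{2i}=h_{2i+1}=h_i/2$. H\"older's inequality on the triples $(i,i,2i)$ and $(i,i,2i+1)$, each with multiplicity $h_i/2$, gives $(Z_1Z_2Z_3)^{1/3}\ge L2^L$. So Lemma~\ref{lem-count} saves only $O(n/\log n)$ in this way.
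\end{example}

We now work over $\CC$. Let $J$ be the radical of an algebra, with $d=\dim J\ge1$. Let $N$ be a module of dimension $m\ge0$, with action $\rho$. Fix Hermitian inner products on $J$ and $N$, and an orthonormal basis $a_1,\dots,a_d$ of $J$. Write $a_ia_j=\sum_kc_{ij}^ka_k$ and $\rho_i=\rho(a_i)$. Let $L_i$ and $R_i$ be left and right multiplication by $a_i$ on $J$. Define positive semidefinite operators
\begin{gather*}
P_1=\sum_iR_i^*R_i,\qquad P_2=\sum_iL_i^*L_i,\qquad P_3=\sum_iL_iL_i^*\qquad\text{on }J,\\
Q_2=\sum_i\rho_i^*\rho_i,\qquad Q_3=\sum_i\rho_i\rho_i^*\qquad\text{on }N,
\end{gather*}
and define $Q_1$ on $J$ by $\langle Q_1x,x'\rangle=\langle\rho(x),\rho(x')\rangle$. These operators do not depend on the orthonormal basis. All $P_k$ have trace $\alpha=\sum|c_{ij}^k|^2$, and all $Q_k$ have trace $\beta=\sum\|\rho_i\|^2$.

\begin{lemma}\label{lem-sos}
Put $\Sigma=\sum_{i,j}\|\rho_i\rho_j\|^2$. Then $\Sigma=\langle Q_2,Q_3\rangle=\langle Q_1,P_3\rangle$, and
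\[4\Sigma\le\|Q_3\|^2+2\langle Q_1,P_2\rangle,\qquad 4\Sigma\le\|Q_2\|^2+2\langle Q_1,P_1\rangle.\]
\end{lemma}
\begin{proof}
We have $\Sigma=\sum_{i,j}\tr(\rho_i^*\rho_i\rho_j\rho_j^*)=\langle Q_2,Q_3\rangle$. Since $\rho_i\rho_j=\rho(L_ia_j)$, also $\Sigma=\sum_i\tr(L_i^*Q_1L_i)=\langle Q_1,P_3\rangle$.

For the first inequality put
\[Y_{ik}=\rho_i^*\rho_k,\qquad Z_{ik}=\rho(L_i^*a_k)=\sum_j\overline{c_{ij}^k}\,\rho_j.\]
Then
\begin{align*}
\sum_{i,k}\|Y_{ik}\|^2&=\sum_{i,k}\tr(\rho_i\rho_i^*\rho_k\rho_k^*)=\|Q_3\|^2,\\
\sum_{i,k}\|Z_{ik}\|^2&=\sum_i\tr(L_iQ_1L_i^*)=\langle Q_1,P_2\rangle,\\
\sum_{i,k}\langle Y_{ik},Z_{ik}\rangle&=\sum_{i,j,k}c_{ij}^k\tr(\rho_i^*\rho_k\rho_j^*)=\sum_{i,j}\tr(\rho_i^*\rho_i\rho_j\rho_j^*)=\Sigma.
\end{align*}
Since $Y_{ik}=Y_{ki}^*$, we also have $\sum_{i,k}\langle Y_{ik},Z_{ki}^*\rangle=\overline\Sigma=\Sigma$. The product $Z_{ik}Z_{ki}$ lies in $\rho(J)$, so it is nilpotent, and $\langle Z_{ik},Z_{ki}^*\rangle=\tr(Z_{ik}Z_{ki})=0$. Therefore
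\[0\le\sum_{i,k}\|Y_{ik}-Z_{ik}-Z_{ki}^*\|^2=\|Q_3\|^2+2\langle Q_1,P_2\rangle-4\Sigma.\]

For the second inequality take instead $Y_{jk}=\rho_k\rho_j^*$ and $Z_{jk}=\rho(R_j^*a_k)=\sum_i\overline{c_{ij}^k}\rho_i$. The three sums become $\|Q_2\|^2$, $\langle Q_1,P_1\rangle$ and $\sum c_{ij}^k\tr(\rho_k\rho_j^*\rho_i^*)=\Sigma$. The rest is unchanged.
\end{proof}

Put $P=P_1+P_2-P_3$. Up to normalization, $(P+Q_1,\ Q_2-Q_3)$ is the moment map of $GL(J)\times GL(N)$ at the pair formed by the multiplication and the action.

\begin{proposition}\label{prop-moment}
For all inner products on $J$ and $N$ we have
\[\|P+Q_1\|^2+\|Q_2-Q_3\|^2\ge(\alpha+\beta)^2\Big(\frac1d+\frac1{d+m}\Big).\]
\end{proposition}
\begin{proof}
First apply Lemma~\ref{lem-sos} to the left action of $J$ on itself, for which $Q_k=P_k$. We get $\langle P_1,P_3\rangle=\langle P_2,P_3\rangle$ and $4\langle P_1,P_3\rangle\le\|P_3\|^2+2\langle P_1,P_2\rangle$. Expanding $\|P\|^2$ gives
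\begin{equation}\label{eq-P}
\|P\|^2\ge\|P_1\|^2+\|P_2\|^2.
\end{equation}
Now apply the lemma to $N$. By its identities, the left side of the claim equals
\[\|P\|^2+\|Q_1\|^2+2\langle Q_1,P_1+P_2\rangle+\|Q_2\|^2+\|Q_3\|^2-4\Sigma.\]
The average of its two inequalities is $4\Sigma\le\frac12(\|Q_2\|^2+\|Q_3\|^2)+\langle Q_1,P_1+P_2\rangle$. Together with \eqref{eq-P}, this bounds the left side from below by
\[\tfrac12\big(\|P_1+Q_1\|^2+\|P_2+Q_1\|^2+\|P_1\|^2+\|P_2\|^2+\|Q_2\|^2+\|Q_3\|^2\big).\]
A Hermitian operator $X$ on a space of dimension $k$ has $\|X\|^2\ge(\tr X)^2/k$. So the last expression is at least $(\alpha+\beta)^2/d+\alpha^2/d+\beta^2/m$, where $\beta=0$ and the last term is absent if $m=0$. By the Cauchy--Schwarz inequality, $\alpha^2/d+\beta^2/m\ge(\alpha+\beta)^2/(d+m)$.
\end{proof}

The term $1/d$ alone follows from $\tr(P+Q_1)=\alpha+\beta$. It is the second term that yields a filtration. The passage from a gradient bound to a direction of descent is known \cite{Ne,HS}. We include the argument because the filtration must respect the semisimple part of the algebra.

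\begin{proposition}\label{prop-weights}
Let $B$ be a complex algebra with radical $J$ of dimension $d\ge1$, and let $N$ be a $B$-module of dimension $m\ge0$. Put $\tau=d^2/(2d+m)$. There are bases $(b_i)$ of $B$ and $(y_j)$ of $N$, and real numbers $\nu_i,\lambda_j$, such that
\begin{enumerate}
\item[(i)] $\nu_i=0$ if $b_i\notin J$;
\item[(ii)] $b_ib_j\in\spn\{b_k:\nu_k\ge\nu_i+\nu_j\}$ and $b_iy_j\in\spn\{y_k:\lambda_k\ge\nu_i+\lambda_j\}$;
\item[(iii)] $\sum\nu_i\ge\tau$ and $\sum\nu_i^2+\sum\lambda_j^2=\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $B=S\oplus J$. Let $U\subset S$ be the product of the unitary groups of the matrix factors. It is compact and spans $S$. Let $\mathcal H$ be the set of pairs of inner products on $J$ and $N$ that are invariant under left and right multiplication by $U$ on $J$, and under the action of $U$ on $N$. It is non-empty by averaging.

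For $h\in\mathcal H$, call a pair $X=(X_J,X_N)$ of $h$-self-adjoint operators \emph{admissible} if it commutes with these actions. Put $h_X=h(e^{-X}\cdot,\cdot)$. Every element of $\mathcal H$ equals $h_X$ for a unique admissible $X$. The space of all pairs of inner products has a standard complete Riemannian metric, in which the curves $t\mapsto h_{tX}$ are the geodesics and the distance from $h$ to $h_X$ is $\|X\|=(\|X_J\|^2+\|X_N\|^2)^{1/2}$ \cite[Chapter 6]{Bh}. So $\mathcal H$ is a closed totally geodesic submanifold, and its tangent vectors at $h$ are the admissible pairs.

Put $\gamma^2=\frac1d+\frac1{d+m}$, with $\gamma>0$. For admissible $X$ choose orthonormal eigenbases $(a_i)$ of $J$ and $(y_j)$ of $N$, with eigenvalues $\xi_i$ and $\eta_j$. Write $a_iy_j=\sum_kg_{ij}^ky_k$. We claim that there is an admissible $X$ with $\|X\|\le1$ and
\begin{equation}\label{eq-descent}
\xi_i+\xi_j-\xi_k\le-\gamma\ \text{ if }c_{ij}^k\ne0,\qquad \xi_i+\eta_j-\eta_k\le-\gamma\ \text{ if }g_{ij}^k\ne0.
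\end{equation}

If $J^2=0$ and $JN=0$, take $X=0$. Otherwise $F=\ln(\alpha+\beta)$ is a smooth function on $\mathcal H$. The vectors $e^{t\xi_i/2}a_i$ and $e^{t\eta_j/2}y_j$ are orthonormal for $h_{tX}$, so
\begin{equation}\label{eq-F}
F(h_{tX})=\ln\Big(\sum|c_{ij}^k|^2e^{t(\xi_i+\xi_j-\xi_k)}+\sum|g_{ij}^k|^2e^{t(\xi_i+\eta_j-\eta_k)}\Big).
\end{equation}
This is convex in $t$. Its derivative at $0$ is the inner product of $X$ with
\[D=(\alpha+\beta)^{-1}(P+Q_1,\ Q_2-Q_3).\]

The pair $D$ is admissible. Indeed, the quadratic forms of $P_1,P_2,P_3,Q_1,Q_2,Q_3$ are
\[\sum_j\|xa_j\|^2,\quad\sum_i\|a_ix\|^2,\quad\sum_{i,j}|\langle x,a_ia_j\rangle|^2,\quad\|\rho(x)\|^2,\quad\sum_i\|a_iy\|^2,\quad\sum_i\|\rho_i^*y\|^2.\]
They are unchanged by $x\mapsto uxu'$ and $y\mapsto uy$ for $u,u'\in U$, since multiplying $(a_i)$ on either side by an element of $U$ gives another orthonormal basis. Hence $D$ is the gradient of $F$ on $\mathcal H$. By Proposition~\ref{prop-moment}, $\|D\|\ge\gamma$ everywhere.

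Fix $h$ and follow the unit vector field $-D/\|D\|$ for time $T$, which is possible because $\mathcal H$ is complete. We reach a point $h_{TX_T}$ with $\|X_T\|\le1$ and $F(h_{TX_T})\le F(h)-\gamma T$. By convexity, $F(h_{tX_T})\le F(h)-\gamma t$ for $0\le t\le T$. Let $X$ be a limit point of $X_T$ as $T\to\infty$. Then $F(h_{tX})\le F(h)-\gamma t$ for all $t\ge0$, and \eqref{eq-F} gives \eqref{eq-descent}. This proves the claim.

Put $\nu_i=1+\xi_i/\gamma$ and $\lambda_j=\eta_j/\gamma$. Complete $(a_i)$ to a basis of $B$ by a basis of $S$, with weights $0$. Then (i) holds. For products with no factor in $S$, condition (ii) is \eqref{eq-descent}. For the other products it holds because $S$ is a subalgebra and preserves the eigenspaces of $X$. Finally,
\[\sum_{i=1}^d(\nu_i-1)^2+\sum_j\lambda_j^2\le\gamma^{-2}=d-\tau.\]
With $\Lambda=\sum\nu_i^2+\sum\lambda_j^2$, this reads $2\sum\nu_i\ge\Lambda+\tau$. In particular $\Lambda>0$ and $\sum\nu_i\ge\sqrt{\Lambda\tau}$. Multiplying all weights by $\sqrt{\tau/\Lambda}$ gives (iii).
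\end{proof}

It suffices to prove Theorems~\ref{thm-modules} and~\ref{thm-algebras} over $\CC$, by a reduction like the one in \cite[Section 4]{W}. The data are defined over a countable algebraically closed subfield of $\K$, which embeds in $\CC$. An extension of algebraically closed fields preserves the assumptions and the dimension of the radical. It also preserves the slice rank of each tensor power, by the Nullstellensatz. Both theorems are trivial for $r=0$, so we assume $r\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm-algebras}]
Apply Proposition~\ref{prop-weights} with $B=A$ and $N=0$, so that $\tau=r/2$. Then $w=(\nu,\nu,-\nu)$ is a weighting of $\sigma_{A,A}$ with $E(w)\ge\tau$ and $\|w\|^2=3\tau$. Lemma~\ref{lem-moments} saves at least $\tau/36=r/72$.

Next take $N=M$. Then $w=(\nu,\lambda,-\lambda)$ is a weighting of $\sigma_{A,M}$ with $E(w)\ge\tau$ and $\|w\|^2\le2\tau$. The saving is at least $\tau/24$, and $\tau=r^2/(2r+n)\ge r^2/(3n)$.
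\end{proof}

The bound for modules loses a factor $r/n$ because we placed weights on all of $M$. To avoid this loss we will confine the weights to subquotients of dimension $O(r)$.

\begin{proposition}\label{prop-glue}
Let $V$ and $M$ be complex spaces of dimension $n$, and let $V\to\End(M)$ be linear. Let $M=M_0\supseteq M_1\supseteq M_2\supseteq M_3=0$ be subspaces preserved by $V$, and put $G_i=M_i/M_{i+1}$. Let $B$ be an algebra with $\dim B\le n$, and assume $r=n-\dim(B/\rad B)\ge1$. Suppose that the $G_i$ are $B$-modules on which $V$ acts through one linear map $\pi\colon V\to B$, and that
\[(\rad B)\,G_1=0,\qquad \dim G_0+\dim G_2\le3r.\]
Then $\aSR(\sigma_{V,M})\le n-r/20000$.
\end{proposition}
\begin{proof}
Let $d=\dim\rad B$ and $\ell=\dim B$, so that $n-\ell=r-d\ge0$. Apply Proposition~\ref{prop-weights} to $N=G_0\oplus G_2$. If $d=0$, take instead all weights and $\tau$ equal to $0$. In both cases
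\[\frac{d^2}{5r}\le\tau\le\frac d2.\]
The subspaces $\spn\{y_j:\lambda_j\ge t\}$ induce filtrations on the submodule $G_2$ and on the quotient $G_0$ of $N$. Bases adapted to these filtrations still satisfy (ii), and together they have the same multiset of weights $\lambda$. On $G_1$ take any basis, with $\lambda=0$. Condition (ii) holds there too, by (i) and $(\rad B)G_1=0$. Lift these three bases to a basis of $M$. Put $s(y)=-2,0,2$ for a vector $y$ coming from $G_0,G_1,G_2$ respectively.

Order the basis of $B$ so that $\nu_1\le\dots\le\nu_\ell$. For $1\le i\le n$, the subspace $\pi^{-1}(\spn\{b_k:k\ge i\})$ has dimension at least $n-i+1$. Choosing $v_n,v_{n-1},\dots,v_1$ in turn, we get a basis of $V$ with $\pi(v_i)\in\spn\{b_k:k\ge i\}$. In particular $\pi(v_i)=0$ for $i>\ell$. Define
\begin{gather*}
w_1(v_i)=\begin{cases}\min(\nu_i,1)&\text{if }i\le\ell,\\ 1&\text{if }i>\ell,\end{cases}\\
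w_2(y)=\min(\lambda(y),1)+s(y),\qquad w_3(y)=\min(-\lambda(y),1)-s(y).
\end{gather*}

We check that this is a weighting. Suppose that $y'$ occurs in $v_iy$, so that $s(y')\ge s(y)$, and consider $w_1(v_i)+w_2(y)+w_3(y')$.
\begin{itemize}
\item If $s(y')=s(y)$, then $i\le\ell$, and in the corresponding subquotient $y'$ occurs in $b_ky$ for some $k\ge i$. The sum is at most $\nu_k+\lambda(y)-\lambda(y')\le0$.
\item If $s(y')=s(y)+2$, then one of $y,y'$ comes from $G_1$. The sum is at most $1+1-2=0$.
\item If $s(y')=s(y)+4$, the sum is at most $3-4<0$.
\end{itemize}

For real $x$ we have $\min(x,1)\ge x-x^2/4$ and $\min(x,1)+\min(-x,1)\ge-x^2/4$. The shifts $s(y)$ cancel in $E(w)$, so (iii) gives
\[E(w)\ge r-d+\frac34\tau\ge r-d+\frac{3d^2}{20r}\ge\frac{3r}{20}.\]
The last step holds because the preceding expression decreases in $d$ on $[0,r]$. Without the shifts, the vector $w$ has squared norm at most $r-d+2\tau\le r$. The shifts have squared norm $8\dim N\le24r$. Hence $\|w\|^2\le(1+\sqrt{24})^2r<35r$. By Lemma~\ref{lem-moments} the saving is at least
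\[\frac{(3r/20)^2}{12\cdot35r}=\frac{3r}{56000}>\frac r{20000}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-modules}]
Put $J=\rad A$. To apply Proposition~\ref{prop-glue} we enlarge $V$ to dimension $n$ by a summand that acts as zero and is sent to zero by $\pi$. This does not change $\aSR$.

\emph{Case (a).} The tensor $\sigma_{V,M}$ is a restriction of $\sigma_{A,M}$, so we may take $V=A$. Note that $\dim J\le r$. Write $A=S\oplus J$, where the factors of $S$ are algebras of $k_i\times k_i$ matrices with identity elements $e_i$. For every pair $(i,j)$ with $e_iJe_j\ne0$, mark one of $i,j$ whose matrix size is $\min(k_i,k_j)$. Let $f$ be the sum of the $e_i$ with $i$ marked, and let $g=1-f$. Then $gJg=0$. A non-zero bimodule $e_iJe_j$ has dimension at least $k_ik_j\ge\min(k_i,k_j)^2$. Since $J=\bigoplus e_iJe_j$, we get $\dim Sf\le\dim J$, and so $\dim Af\le2r$.

Suppose first that $\mu=\dim fM$ is at least $3r$. Choose bases adapted to $A=Af\oplus Ag$ and $M=fM\oplus gM$. Put $w_1=-1$ on $Af$ and $w_2=1$ on $fM$, and let all other weights be zero. This is a weighting because $Ag\cdot fM=0$. We have $E(w)\ge\mu/3$ and $\|w\|^2\le5\mu/3$. Lemma~\ref{lem-moments} saves at least $\mu/180\ge r/60$.

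Now suppose that $\dim fM<3r$. Consider the submodules $M_1=AgM$ and $M_2=JgM=JM_1$. Since $g$ is central in $S$, we have $M_1=gM+M_2$. The sum is direct because $gM_2=0$. So $\dim G_1=\dim gM$ and $\dim G_0+\dim G_2=\dim fM<3r$. Proposition~\ref{prop-glue} applies with $B=A$.

\emph{Case (b).} Choose $y\in M$ with $\dim Ay$ maximal, and let $I$ be the annihilator of $y$. We have $IM\subseteq Ay$, by the standard argument for spaces of matrices of bounded rank \cite{Fl}. Indeed, let $a_1y,\dots,a_ky$ be a basis of $Ay$, and suppose that $az\notin Ay$ with $a\in I$ and $z\in M$. For general $t$, the vectors $a_i(y+tz)$ and $t^{-1}a(y+tz)=az$ are linearly independent. This contradicts the choice of $y$.

By commutativity $I$ is an ideal and kills $Ay$. So $I^2M=0$, and $I^2=0$ because $M$ is faithful. Thus $B=A/I$ acts on $Ay$ and on $M/Ay$. It satisfies $\dim B=\dim Ay\le n$ and $B/\rad B=A/J$.

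The algebra $A$ is a product of $n-r$ local algebras, with identity elements $e_i$, and every $e_iM$ is non-zero. Let $f$ be the sum of the $e_i$ with $\dim e_iM\ge2$, and let $g=1-f$. Then
\[\dim fM\le2\sum_i(\dim e_iM-1)=2r.\]
No $e_i$ lies in $I$, so $gAy=gM$. This module is a sum of one-dimensional modules, hence is killed by $J$. Proposition~\ref{prop-glue} applies with $M_1=Ay$ and $M_2=fAy$.
\end{proof}

\section{Arbitrary Characteristic}

For a symmetric algebra, duality can replace the Hermitian argument. We weight a vector by its depth in the radical series, divided by the sum of this depth and its height in the socle series. The closest earlier construction is in the proof of \cite[Theorem 2.12]{Sa}, which uses one square-zero ideal of a group algebra and its orthogonal complement.

\begin{proof}[Proof of Theorem~\ref{thm-symmetric}]
Let $J=\rad A$ and $J^0=A$. The pairing identifies $\sigma_{A,A}$ with the trilinear form $\varphi(xyz)$, which is invariant under cyclic shifts. Put $K_j=(J^{j+1})^\perp$ for $j\ge-1$, so that $0=K_{-1}\subseteq K_0\subseteq\cdots$. Any two flags in a vector space have a common adapted basis. Choose a basis of $A$ such that each $J^i$ and each $K_j$ is spanned by a subset of it. The \emph{type} $(i_x,j_x)$ of a basis vector $x$ consists of the largest $i$ with $x\in J^i$ and the least $j$ with $x\in K_j$.

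The number of basis vectors with $i_x\ge a$ and $j_x\ge b$ equals $\dim J^a-\dim(J^a\cap(J^b)^\perp)$. This is the rank of the pairing on $J^a\times J^b$, which is symmetric in $a$ and $b$. So the types $(i,j)$ and $(j,i)$ occur equally often.

Let $s'$ be the number of vectors of type $(0,0)$, so that $s'=\dim(K_0+J)/J$. We claim that $s'\le s$. The space $K_0=J^\perp$ is an ideal, and $K_0J=JK_0=0$ by non-degeneracy. Its image in the semisimple algebra $A/J$ is generated by a central idempotent. Since $K_0\cap J$ is nilpotent, this idempotent lifts to an idempotent $e\in K_0$. For $a\in A$ we have $ea-ae\in J$. Multiplying by $e$ on either side gives $ea=eae=ae$. So $eA$ is a direct factor of $A$. As $eJ=0$, it is semisimple of dimension $s'$, which proves the claim.

Put $\nu(x)=1/3$ if $x$ has type $(0,0)$, and $\nu(x)=i_x/(i_x+j_x)$ otherwise. We claim that for basis vectors
\begin{equation}\label{eq-sym}
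\varphi(xyz)\ne0\quad\Longrightarrow\quad\nu(x)+\nu(y)+\nu(z)\le1.
\end{equation}
Let $\ell=i_x+i_y+i_z$. If $\ell=0$, each weight is $0$ or $1/3$. Let $\ell>0$. Since $yz\in J^{i_y+i_z}$, we have $j_x\ge i_y+i_z$, and so $\nu(x)\le i_x/\ell$. The same holds for $y$ and $z$ by cyclic invariance. Adding the three inequalities gives \eqref{eq-sym}.

Apply Lemma~\ref{lem-count} with $u_k(x)=2^{1/3-\nu(x)}$ for all $k$. By convexity, $2^{1/3-\nu}+2^{1/3-(1-\nu)}\le3\cdot2^{-2/3}$ for $0\le\nu\le1$. Averaging the types $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{eq-Z}
\aSR(\sigma_{A,A})\le\sum_x2^{1/3-\nu(x)}\le s'+3\cdot2^{-5/3}(n-s')\le s+3\cdot2^{-5/3}(n-s).
\end{equation}
The statement on equality follows because $\aQ$ is superadditive under direct sums and equals $3\cdot2^{-2/3}$ on $\K[x]/(x^2)$ \cite{St88,St91}.
\end{proof}

For a group, it remains to choose the characteristic well.

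\begin{proof}[Proof of Corollary~\ref{cor-groups}]
Let $p$ be a prime dividing $|G|$, and let $|G|_p$ be the largest power of $p$ dividing $|G|$. The algebra $\overline{\mathbb F}_p[G]$ is symmetric, with $\varphi$ the coefficient of $1$. Its simple direct factors are the blocks of defect zero. They correspond to the irreducible complex characters $\chi$ for which $|G|_p$ divides $\chi(1)$, and they have dimensions $\chi(1)^2$ \cite[Chapter 3]{NT}. Let $s_p$ be the sum of these dimensions.

For a fixed $\chi$, the product of those $|G|_p$ that divide $\chi(1)$ is at most $\chi(1)\le|G|^{1/2}$. Therefore
\[\sum_ps_p\ln|G|_p\le\sum_\chi\chi(1)^2\ln\chi(1)\le\frac{|G|}2\ln|G|=\frac{|G|}{2}\sum_p\ln|G|_p.\]
So $s_p\le|G|/2$ for some $p$. For $A=\overline{\mathbb F}_p[G]$, Theorem~\ref{thm-symmetric} gives $\aSR(\sigma_{A,A})\le\delta|G|$. A multiplicative matching of size $k$ in $G^q$ restricts $\sigma_{A,A}^{\otimes q}$ to a unit tensor of size $k$. Hence $k\le\aQ(\sigma_{A,A})^q\le(\delta|G|)^q$.
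\end{proof}

\begin{remark}
The same constant works for normal subgroups. Let $H$ be a non-abelian finite simple group, and let $A=\overline{\mathbb F}_p[H]$ with $p$ chosen as above. For $0\le a\le1$ put $I_a=\spn\{x:\nu(x)\ge a\}$. The weight of a type $(i,j)$ is non-decreasing in $i$ and non-increasing in $j$. So $I_a$ is a sum of spaces $J^i\cap K_j$, hence an ideal invariant under all automorphisms. If $a+b+c>1$, then by \eqref{eq-sym} the ideal $I_aI_bI_c$ lies in $\ker\varphi$, so it is zero.

For a filtration with these properties, \cite[Theorem 2.10(2)]{Sa} with $\lambda=\frac12$ bounds the multiplicative matchings in any finite group $G$ with normal subgroup $H^q$ by $(Z/|H|)^q|G|$, where $Z=\sum_x2^{1/3-\nu(x)}$. By \eqref{eq-Z} this is at most $\delta^q|G|$. Thus the base $1-(2-3\cdot2^{-2/3})/|H|$ in \cite[Theorem 2.12]{Sa} can be replaced by $0.973$ for all non-abelian simple $H$.
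\end{remark}

\end{document}
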